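\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\T}{\mathrm{T}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sV}{\mathscr{V}}
\begin{document}

\title{A Sharp Lower Bound for Holomorphic Reductions of Matrix Equation $X=AX^{\T}B+C$ to a Stein Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Lam and Duan reduced $X=Af(X)B+C$ to a standard Stein equation $W=\cA W\cB+\mathcal{C}$ of the same dimensions. Their reduction preserves unique solvability for $f(X)=\overline{X}$ and $f(X)=X^{\mathrm{H}}$, but not for $f(X)=X^{\T}$. We determine the order needed to remove this defect by holomorphic formulas without loss of conditioning. Let $A,B$ be complex $m\times n$ matrices with $3\leq m\leq n$. Consider any auxiliary Stein equation which is solvable only if $X=AX^{\T}B+C$ is, and whose coefficients $\cA,\cB$ are holomorphic in $(A,B)$ near $([-I\ \ 0],[I\ \ 0])$. If both coefficients have order less than $m(m-1)/2$, then either the auxiliary equation is singular for some nonsingular original equation, or along some line the norm of its inverse blows up at least as the square of the original one. An explicit equation of order $m(m-1)/2$ has neither defect wherever $1$ is not an eigenvalue of $AB^{\T}$, so the bound is sharp. The lower bound also holds for real differentiable coefficients if the auxiliary equation is continuously equivalent to copies of the original one. A closed-form solution valid for every uniquely solvable equation $X=AX^{\T}B+C$ is given as well.
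\end{abstract}

\section{Introduction}

Stein, Lyapunov and Sylvester equations are basic tools of linear system theory, and their theory and numerical solution are well developed. A natural way to treat a less familiar matrix equation is therefore to convert it into one of them. Zhou, Lam and Duan \cite{zld} did this for $X=Af(X)B+C$, where $f(X)$ is $X^{\T}$, $\overline{X}$ or $X^{\mathrm{H}}$. Substituting the equation into itself gives a standard Stein equation
\begin{equation}
W=\cA W\cB+\mathcal{C},\qquad \cA\in\C^{p\times p},\ \cB\in\C^{q\times q}. \label{stein}
\end{equation}
They proved that it is solvable exactly when the original equation is, and that it yields the general solution. They emphasized that $W$ has the dimensions of $X$, whereas the earlier real representation method doubles them.

For $\overline{X}$ and $X^{\mathrm{H}}$, this reduction also preserves unique solvability. For
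\begin{equation}
X=AX^{\T}B+C,\qquad A,B,C\in\C^{m\times n}, \label{teq}
\end{equation}
it does not \cite[Example 2]{zld}. The auxiliary equation
\begin{equation}
W=AB^{\T}WA^{\T}B+AC^{\T}B+C \label{zldeq}
\end{equation}
is singular whenever $-1$ is an eigenvalue of $AB^{\T}$, while (\ref{teq}) tolerates a simple eigenvalue $-1$.

Later work described this gap exactly. Necessary and sufficient conditions for the unique solvability of (\ref{teq}) can be found in \cite{lc,chiang1,di}, and algorithms based on Schur forms in \cite{chiang1,dipr}. Chiang \cite{chiang2} extended the reduction to periodic maps $f$ that preserve or reverse products, and asked when the two uniqueness conditions agree. For the closely related equation $AX+X^{\T}B=C$, transformations into Lyapunov and Sylvester equations were constructed in \cite{osmz,sosmkz}, and they are equivalences under additional conditions. These papers analyze particular transformations. To our knowledge, no lower bound has been available to decide whether a better choice of $\cA$ and $\cB$, perhaps of order $2n$ or $10n$, could close the gap.

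In this paper we prove such a bound. Since (\ref{teq}) can be transposed, we assume $m\leq n$, and we take $m\geq3$ throughout. Put
\[
\nu=\frac{m(m-1)}{2},\qquad A_0=[\,-I_m\ \ 0\,],\qquad B_0=[\,I_m\ \ 0\,].
\]
We call $\max\{p,q\}$ the \emph{order} of (\ref{stein}). Let $\cA$ and $\cB$ be arbitrary holomorphic functions of $(A,B)$ near $(A_0,B_0)$, and let (\ref{stein}) be singular at $(A_0,B_0)$. The latter is necessary if solvability of (\ref{stein}) is to imply that of (\ref{teq}). Theorem \ref{th1} states that if the order is less than $\nu$, then arbitrarily close to $(A_0,B_0)$ either (\ref{stein}) is singular where (\ref{teq}) is not, or along some line the norm of its inverse grows at least as the square of that of (\ref{teq}). No algebraic form is imposed on $\cA$ and $\cB$, and nothing is assumed about $\mathcal{C}$ or the recovery of $X$.

Theorem \ref{th3} shows that order $\nu$ suffices wherever $1$ is not an eigenvalue of $AB^{\T}$. For the other two choices of $f$, the reduction of \cite{zld} never increases the norm of the inverse (Proposition \ref{pp4}). The transpose thus requires quadratic order for a property that the other two cases have at the original dimensions.

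Section \ref{sec2} collects preliminaries, and Section \ref{sec3} proves the algebraic result behind the lower bound. Section \ref{sec4} applies it to (\ref{teq}), including a version for equivalent equations with non-holomorphic coefficients, and gives two constructions. Section \ref{sec5} treats $\overline{X}$ and $X^{\mathrm{H}}$. Section \ref{sec6} extends the bound to reductions that use several equations, and Section \ref{sec7} concludes.

\section{\label{sec2}Notations and Preliminaries}

\subsection{Notations and Some Standard Results}

We write $\lambda\{M\}$ for the spectrum of $M$, $E_{ij}$ for the matrix units, and $[U,V]=UV-VU$. The spectral norm of a matrix is $\Vert\cdot\Vert$. For operators on matrices, $\Vert\cdot\Vert$ is the norm induced by the Frobenius norm. The operators of (\ref{teq}) and (\ref{stein}) are
\[
\cL_{A,B}(X)=X-AX^{\T}B,\qquad \cS_{A,B}(W)=W-\cA(A,B)\,W\,\cB(A,B).
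\]
An equation is called singular if its operator is. If $H\in\C^{m\times m}$ has eigenvalues $\eta_1,\ldots,\eta_m$, listed with multiplicity, we set
\[
\Sigma(H)=\{\eta_i+\eta_j:i<j\},\qquad \phi_H(w)=\prod_{\theta\in\Sigma(H)}(w-\theta).
\]
Here $\Sigma(H)$ is a set, so $\phi_H$ has simple roots.

\begin{lemma}
\label{lm1}(Motzkin and Taussky \cite{mt}) If every matrix in a complex linear space of square matrices is diagonalizable, then these matrices commute, and hence are simultaneously diagonalizable.
\end{lemma}

The criterion in the next lemma is known \cite{lc,chiang1}. We include the short proof.

\begin{lemma}
\label{lm2}Let $M=AB^{\T}$ and $N=AC^{\T}$. The formulas $Z=AX^{\T}$ and $X=ZB+C$ give a bijection between the solutions of (\ref{teq}) and those of
\begin{equation}
Z=MZ^{\T}+N. \label{zeq}
\end{equation}
If $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $M$, then $\cL_{A,B}$ is nonsingular if and only if
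\begin{equation}
\prod_{i}(1-\lambda_i)\prod_{i<j}(1-\lambda_i\lambda_j)\neq0. \label{crit}
\end{equation}
\end{lemma}

\begin{proof}
The first statement follows by substitution. For diagonal $M$, the operator $Z\mapsto Z-MZ^{\T}$ splits into blocks of orders one and two, and its determinant is the product in (\ref{crit}). The change of variables
\begin{equation}
M\mapsto QMQ^{-1},\qquad Z\mapsto QZQ^{\T},\qquad N\mapsto QNQ^{\T} \label{change}
\end{equation}
extends this formula to diagonalizable $M$, and continuity extends it to all $M$.
\end{proof}

\subsection{First-Order Perturbation of a Singular Operator}

Let $\cS(H)=\cS_0+\cS_1(H)+o(\Vert H\Vert)$ be a family of operators on a finite-dimensional space. Here $H$ ranges over small real or complex $m\times m$ matrices, $\cS_1$ is linear, and $\cS_0$ is singular. Let $\iota$ be the inclusion of $\ker\cS_0$, and let $\pi$ be the quotient map modulo $\operatorname{im}\cS_0$. The \emph{reduced pencil} of $\cS$ is
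\[
\cS'(H)=\pi\,\cS_1(H)\,\iota .
\]
If $\cS'(I/2)$ is invertible, we define the operator
\[
\tau_{\cS}(H)=\cS'(I/2)^{-1}\cS'(H)\quad\text{on }\ker\cS_0 .
\]

\begin{definition}
\label{df1}Two families $\cS$ and $\cR$ are \emph{equivalent} if
\[
\cE_1(\cS\oplus I)=(\cR\oplus I)\cE_2,
\]
where $\cE_1,\cE_2$ are invertible real-linear maps depending continuously on the parameters. The two identity summands may have any sizes, including zero.
\end{definition}

\begin{lemma}
\label{lm3}Let $\cS$ and $\cR$ be families as above.
\begin{enumerate}
\item If they are equivalent, then $\cS'$ and $\cR'$ differ by constant invertible factors on the left and right. These factors are complex-linear if $\cE_1,\cE_2$ are. In particular, if one of $\tau_{\cS},\tau_{\cR}$ is defined, then both are, and they differ by a constant similarity.
\item Let $\cS$ be holomorphic and let $\varepsilon\rightarrow0$. If $\cS'(H)$ is singular, then the smallest singular value of $\cS(\varepsilon H)$ is $O(\varepsilon^2)$. On any compact set where $\cS'(H)$ is invertible, $\varepsilon\,\cS(\varepsilon H)^{-1}$ converges uniformly to $\iota\,\cS'(H)^{-1}\pi$.
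\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1.} Identity summands do not change the reduced pencil, so let $\cE_1\cS=\cR\cE_2$. Evaluate this identity at $\varepsilon H$ on a vector $v\in\ker\cS_0$, and apply the quotient map $\pi_{\cR}$, which annihilates $\cR_0$. Dividing by $\varepsilon$ and passing to the limit gives
\[
\pi_{\cR}\cE_1(0)\cS_1(H)v=\pi_{\cR}\cR_1(H)\cE_2(0)v .
\]
Here $\cE_2(0)$ and $\cE_1(0)$ induce isomorphisms of the kernels and of the cokernels, respectively.

\textit{Proof of Item 2.} Choose bases of the domain and codomain in which $\cS_0=I\oplus0$. Block elimination gives, uniformly for bounded $H$,
\[
\cS(\varepsilon H)=(I+O(\varepsilon))\left[\begin{array}{cc}I&0\\0&\varepsilon\cS'(H)+O(\varepsilon^2)\end{array}\right](I+O(\varepsilon)).
\]
Both statements follow.
\end{proof}

\section{\label{sec3}A Basic Result on Matrix Pencils}

We will see that a reduction with neither of the two defects has a reduced pencil with the following property.

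\begin{definition}
A linear map $\tau$ from $\C^{m\times m}$ to the operators on a nonzero finite-dimensional complex space $\sV$ is \emph{admissible} if $\phi_H(\tau(H))=0$ for every diagonalizable $H$. In other words, $\tau(H)$ is then diagonalizable with spectrum in $\Sigma(H)$.
\end{definition}

The model is the second additive compound
\begin{equation}
\widehat{H}(K)=HK+KH^{\T},\qquad K=-K^{\T}\in\C^{m\times m}. \label{compound}
\end{equation}
It is admissible because an eigenbasis $u_i$ of $H$ gives the eigenbasis $u_iu_j^{\T}-u_ju_i^{\T}$, $i<j$, of $\widehat H$. Maps of a matrix algebra into itself that preserve diagonalizability are studied in \cite{os,rs}. Here the dimension of $\sV$ is arbitrary.

In this section $D=\operatorname{diag}(d_1,\ldots,d_m)$. An unordered pair $\alpha=\{i,j\}$ of distinct indices is identified with the linear form $\alpha(D)=d_i+d_j$. There are $\nu$ such pairs. The matrix of a permutation $\sigma$ is denoted by $R_\sigma$.

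\begin{lemma}
\label{lm4}Let $\tau$ be admissible.
\begin{enumerate}
\item There is a decomposition $\sV=\bigoplus_\alpha\sV_\alpha$ such that $\tau(D)$ acts on $\sV_\alpha$ as the scalar $\alpha(D)$, for every diagonal $D$.
\item There is a representation $\rho$ of the symmetric group on $\sV$ such that $\rho(\sigma)=\tau(R_\sigma)-I$ for every transposition $\sigma$, and
\begin{equation}
\rho(\sigma)\tau(Y)\rho(\sigma)^{-1}=\tau(R_\sigma YR_\sigma^{-1}) \label{cov}
\end{equation}
for all $\sigma$ and $Y$. In particular, $\rho(\sigma)\sV_\alpha=\sV_{\sigma(\alpha)}$, and every $\sV_\alpha$ is nonzero.
\item If $\sigma$ preserves the set $\{1,2\}$, then $\rho(\sigma)$ acts on $\sV_{\{1,2\}}$ as a scalar.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1.} By Lemma \ref{lm1}, the operators $\tau(D)$ are simultaneously diagonalizable. Each joint eigenvalue is a linear form $\ell$ with $\prod_\alpha(\ell-\alpha)=0$ identically, so it equals some $\alpha$.

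\textit{Proof of Item 2.} We first show that, for $i\neq j$, the blocks of $\tau(E_{ij})$ satisfy
\begin{equation}
\tau(E_{ij})_{\alpha\beta}=0\quad\text{unless}\quad\alpha-\beta=\pm(d_i-d_j). \label{blocks}
\end{equation}
If $\alpha-\beta\neq\pm(d_i-d_j)$, then $d_i-d_j$ is not a multiple of $\alpha-\beta$. Hence there is a $D$ with $\alpha(D)=\beta(D)=\theta$ and $d_i\neq d_j$. All matrices $D+tE_{ij}$ are similar to $D$, so
\[
\phi_D\bigl(\tau(D)+t\tau(E_{ij})\bigr)=0\quad\text{for all }t.
\]
The $(\alpha,\beta)$ block of the derivative at $t=0$ is $\phi_D'(\theta)\tau(E_{ij})_{\alpha\beta}$. Since $\theta$ is a simple root, (\ref{blocks}) follows.

Now let $R=\operatorname{diag}(r_1,\ldots,r_m)=\operatorname{diag}(-1,1,\ldots,1)$. By Item 1, $\tau(R)-I$ acts on $\sV_{\{i,k\}}$ as $r_i+r_k-1=r_ir_k$. By (\ref{blocks}), $\tau(E_{ij})$ only connects $\sV_{\{i,k\}}$ with $\sV_{\{j,k\}}$, so conjugation by $\tau(R)-I$ multiplies it by $r_ir_j$. This conjugation also fixes every $\tau(D)$. Therefore
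\begin{equation}
(\tau(R)-I)^2=I,\qquad(\tau(R)-I)\,\tau(Y)\,(\tau(R)-I)=\tau(RYR) \label{refl}
\end{equation}
for all $Y$. Admissibility does not depend on the basis of $\C^m$. Hence (\ref{refl}) holds for every matrix similar to $R$, and in particular for the matrix of a transposition.

For transpositions put $\rho(\sigma)=\tau(R_\sigma)-I$. By (\ref{refl}), any two transpositions satisfy $\rho(\sigma)^2=I$ and $\rho(\sigma)\rho(\sigma')\rho(\sigma)=\rho(\sigma\sigma'\sigma)$. These identities imply the Coxeter relations for adjacent transpositions, which therefore define a representation. They also show that this representation has the prescribed value on every transposition. Formula (\ref{cov}) follows from (\ref{refl}).

\textit{Proof of Item 3.} It suffices to consider $\sigma=(i\ j)$ with $\{i,j\}=\{1,2\}$ or $i,j\geq3$. The space $\sV_{\{1,2\}}$ is the eigenspace of $\tau(E_{11}+E_{22})$ for the eigenvalue $2$. Replace the basis vectors $e_i,e_j$ by $e_i\pm e_j$. In the new basis $E_{11}+E_{22}$ has the same matrix as before, and $R_\sigma$ is diagonal. Item 1, applied in this basis, shows that $\tau(R_\sigma)$ is scalar on that eigenspace.
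\end{proof}

We can now state the basic result.

\begin{proposition}
\label{pp1}Let $a(H)\in\C^{r\times r}$ and $b(H)\in\C^{s\times s}$ be linear in $H\in\C^{m\times m}$, where $r,s\geq1$. Let $J\in\C^{s\times s}$ be constant, and define
\[
\cP(H)W=a(H)WJ-Wb(H),\qquad W\in\C^{r\times s}.
\]
If $\cP_0=\cP(I/2)$ is nonsingular and $\tau=\cP_0^{-1}\cP$ is admissible, then $\max\{r,s\}\geq\nu$.
\end{proposition}

\begin{proof}
\textit{Step 1: a commuting linear family.} Let $x(H)$ be the operator $W\mapsto a(H)W$, and put
\[
x_0=x(I/2),\qquad y(H)=x(H)-x_0\tau(H).
\]
We have $x(H)\cP(H)=\cP(H)x(H)$ for all $H$. Replace $H$ by $H+tI/2$ and compare powers of $t$. Omitting the argument $H$, we obtain $x_0\cP_0=\cP_0x_0$ and $\cP_0x-x_0\cP=x\cP_0-\cP x_0$. Hence $\cP_0y=x\cP_0-\cP x_0$, and
\[
\cP_0y\tau=x\cP-\cP x_0\tau=\cP y .
\]
Thus $[y(H),\tau(H)]=0$. This is the commutation relation familiar from two-parameter eigenvalue problems \cite{atk}. Polarizing it gives
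\[
[y(D),\tau(Y)]=[\tau(D),y(Y)].
\]
Suppose that $\tau(Y)$ commutes with $\tau(D)$. Then the left side commutes with $\tau(D)$, so $[\tau(D),[\tau(D),y(Y)]]=0$. Since $\tau(D)$ is diagonalizable, it follows that $[\tau(D),y(Y)]=0$. Consequently $y(D)$ commutes with $\tau(Y)$.

Taking $Y$ diagonal, we see that $y(D)$ preserves each $\sV_\alpha$. Taking $Y=R_{(i\,j)}$ and using (\ref{cov}), we see that
\begin{equation}
[\,y(D),\rho((i\ j))\,]=0\quad\text{whenever }d_i=d_j. \label{wall}
\end{equation}

\textit{Step 2: gluing the blocks.} For each $\alpha$ choose $\sigma$ with $\sigma(\{1,2\})=\alpha$. Let $y_\alpha(D)$ be the restriction of $\rho(\sigma)^{-1}y(D)\rho(\sigma)$ to $\sV_{\{1,2\}}$. It is linear in $D$, and it does not depend on $\sigma$ by Item 3 of Lemma \ref{lm4}.

Call two distinct pairs $\alpha=\{i,k\}$ and $\beta=\{j,k\}$ adjacent. By (\ref{wall}), $y_\alpha$ and $y_\beta$ then agree on the hyperplane $d_i=d_j$. (Compatibility conditions of this form are known from \cite{gkm}.) Hence
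\[
y_\alpha-y_\beta=(\alpha-\beta)\Theta_{\alpha\beta}
\]
with a constant operator $\Theta_{\alpha\beta}=\Theta_{\beta\alpha}$. If $\alpha,\beta,\gamma$ are mutually adjacent, then
\[
(\alpha-\beta)\Theta_{\alpha\beta}+(\beta-\gamma)\Theta_{\beta\gamma}=(\alpha-\gamma)\Theta_{\alpha\gamma}.
\]
The forms $\alpha-\beta$ and $\beta-\gamma$ are linearly independent, so the three operators coincide. The triples $\{i,k\},\{j,k\},\{l,k\}$ show that $\Theta_{\alpha\beta}$ depends only on the common index $k$. The triples $\{i,j\},\{j,k\},\{i,k\}$ show that it does not depend on $k$ either. Denote it by $\Theta$. Any two pairs are joined by a chain of adjacent pairs, so the linear function
\[
\Xi(D)=y_\alpha(D)-\alpha(D)\Theta
\]
is independent of $\alpha$.

\textit{Step 3: counting degrees.} Put
\[
\chi_a(\mu,D)=\det(\mu I-a(D)),\qquad\chi_b(\mu,D)=\det(\mu J-b(D)).
\]
The Cayley--Hamilton theorem gives $\chi_a(x(D),D)=0$. Writing $\operatorname{adj}(\mu J-b(D))=\sum_k\mu^kQ_k$, we also have
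\[
\chi_b(x(D),D)W=\sum_k a(D)^k\bigl(\cP(D)W\bigr)Q_k .
\]
Thus both polynomials in $x(D)$ vanish on $\ker\cP(D)$.

Let $\alpha(D)=0$. Then $\sV_\alpha\subset\ker\cP(D)$ and $x(D)=y(D)$ on $\sV_\alpha$. So $\sV_\alpha$ is invariant under $x(D)$, and the restriction is similar to $y_\alpha(D)=\Xi(D)$. We conclude that
\begin{equation}
\chi_a(\Xi(D),D)=0,\qquad\chi_b(\Xi(D),D)=0 \label{vanish}
\end{equation}
on each of the $\nu$ distinct hyperplanes $\alpha(D)=0$.

The entries of the two matrices in (\ref{vanish}) are polynomials in $D$ of degrees at most $r$ and $s$. If $r,s<\nu$, then (\ref{vanish}) must hold for all $D$. Take $D=I/2$ and an eigenvalue $\mu$ of $\Xi(I/2)$. There are then nonzero vectors $u,v$ with $a(I/2)u=\mu u$ and $v^{\T}(\mu J-b(I/2))=0$. Hence $\cP_0(uv^{\T})=0$, a contradiction.
\end{proof}

The reduced pencil of a Stein operator need not have the form in Proposition \ref{pp1}, because $\cA$ and $\cB$ may have nontrivial Jordan blocks. We next show that it always contains a pencil of that form. The selection of the longest Jordan chains is in the spirit of Lidskii's perturbation theory \cite{mbo}.

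\begin{proposition}
\label{pp2}Let $\cS(H)W=W-\cA(H)W\cB(H)$, where $\cA(H)\in\C^{p\times p}$ and $\cB(H)\in\C^{q\times q}$ are holomorphic near $H=0$. If $\cS_0$ is singular, $\cS'(I/2)$ is invertible and $\tau_{\cS}$ is admissible, then $\max\{p,q\}\geq\nu$.
\end{proposition}

\begin{proof}
Choose a scalar $c$ such that $I-c\cA(0)$ and $\cB(0)-cI$ are nonsingular. We have
\begin{equation}
W-\cA W\cB=(I-c\cA)W-\cA W(\cB-cI). \label{moeb}
\end{equation}
By Item 1 of Lemma \ref{lm3}, we may therefore replace $\cS$ by $F\otimes I-I\otimes G$ on $\C^p\otimes\C^q$, where $F=(I-c\cA)^{-1}\cA$ and $G=(\cB^{\T}-cI)^{-1}$. Write $F=F_0+F_1(H)+\cdots$ and $G=G_0+G_1(H)+\cdots$.

The matrices $F_0$ and $G_0$ have a common eigenvalue. Subtracting it from $F$ and $G$, we may assume that it is zero. Let $k$ be the size of the largest nilpotent Jordan block of $F_0$. Exchanging the two factors if necessary, we may assume that $G_0$ has a nilpotent block of size at least $k$. Define
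\[
\mathscr{U}=F_0^{k-1}\ker F_0^k,\qquad\mathscr{W}=G_0^{k-1}\ker G_0^k,\qquad\mathscr{Z}=\C^q/(\operatorname{im}G_0+\ker G_0^{k-1}).
\]
Then $\mathscr{U}\otimes\mathscr{W}\subset\ker\cS_0$, and $r=\dim\mathscr{U}$ satisfies $1\leq r\leq p$. Both $\dim\mathscr{W}$ and $\dim\mathscr{Z}$ equal the number $s$ of nilpotent blocks of $G_0$ of size at least $k$, and $1\leq s\leq q$.

For all vectors $v$ and $\zeta$,
\begin{equation}
\pi(F_0v\otimes\zeta)=\pi(v\otimes G_0\zeta). \label{bal}
\end{equation}
Every $u\in\mathscr{U}$ lies in $\ker F_0\cap\operatorname{im}F_0^{k-1}$. By (\ref{bal}), $\pi(u\otimes\zeta)$ thus depends only on the class of $\zeta$ in $\mathscr{Z}$. So $\pi$ induces a linear map $\Phi$ on $\mathscr{U}\otimes\mathscr{Z}$.

Let $\Pi$ be the spectral projector of $F_0$ onto $\ker F_0^k$, and let $w=G_0^{k-1}\zeta\in\mathscr{W}$. Since $\operatorname{im}(I-\Pi)\subset\operatorname{im}F_0$ and $G_0w=0$, relation (\ref{bal}) gives
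\[
\pi(v\otimes w)=\pi(\Pi v\otimes w)=\pi(F_0^{k-1}\Pi v\otimes\zeta)\quad\text{for all }v.
\]
Define $a(H):\mathscr{U}\rightarrow\mathscr{U}$ by $a(H)u=F_0^{k-1}\Pi F_1(H)u$. Define $J,b(H):\mathscr{W}\rightarrow\mathscr{Z}$ by letting $Jw$ be the class of $\zeta$ and $b(H)w$ the class of $G_1(H)w$. The map $J$ is well defined because $\zeta$ is determined modulo $\ker G_0^{k-1}$. On $\mathscr{U}\otimes\mathscr{W}$ we obtain
\[
\cS'(H)=\Phi\,\cP(H),\qquad\cP(H)=a(H)\otimes J-I\otimes b(H).
\]

As $\cS'(I/2)$ is injective, so is $\cP_0=\cP(I/2)$. It is then bijective, since $\dim\mathscr{W}=\dim\mathscr{Z}$. On $\mathscr{U}\otimes\mathscr{W}$ we have
\[
\cS'(I/2)\,\cP_0^{-1}\cP(H)=\Phi\,\cP(H)=\cS'(H).
\]
Hence $\cP_0^{-1}\cP$ is the restriction of $\tau_{\cS}$ to an invariant subspace, and it is admissible. After a choice of bases, Proposition \ref{pp1} gives $\max\{p,q\}\geq\max\{r,s\}\geq\nu$.
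\end{proof}

\section{\label{sec4}Equation $X=AX^{\T}B+C$}

\subsection{Lower Bounds on the Order of the Auxiliary Equation}

We use the pairs $(A,B)=(e^HA_0,B_0)$ and write $\cL(H)$ and $\cS(H)$ for the corresponding operators. With $X=[\,X_1\ \ X_2\,]$ and $X_1\in\C^{m\times m}$,
\begin{equation}
\cL(H)X=[\,X_1+e^HX_1^{\T}\quad X_2\,]. \label{family}
\end{equation}
At $H=0$, equation (\ref{teq}) is unsolvable unless the leading $m\times m$ block of $C$ is symmetric. Thus an auxiliary equation which is solvable only if (\ref{teq}) is solvable must be singular at $(A_0,B_0)$. This is the only link between the two equations assumed in the main theorem.

\begin{theorem}
\label{th1}Let $3\leq m\leq n$. Let $\cA\in\C^{p\times p}$ and $\cB\in\C^{q\times q}$ be holomorphic functions of $(A,B)$ near $(A_0,B_0)$, and let $\cS_{A_0,B_0}$ be singular. If
\[
\max\{p,q\}<\frac{m(m-1)}{2},
\]
then every neighborhood of $(A_0,B_0)$ contains a complex pair $(A,B)$ with one of the following properties.
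\begin{enumerate}
\item $\cL_{A,B}$ is nonsingular, but $\cS_{A,B}$ is singular.
\item As functions of $z\in\C$, $\cL_{zA,B}^{-1}$ has a simple pole at $z=1$, and $\cS_{zA,B}^{-1}$ has a pole of order at least two there. In particular, for some $c>0$,
\[
\Vert\cS_{zA,B}^{-1}\Vert\geq c\,\Vert\cL_{zA,B}^{-1}\Vert^2\rightarrow\infty\quad\text{as }z\rightarrow1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that some neighborhood contains no such pair. Choose $\delta\in(0,1)$ such that it contains $(e^HA_0,B_0)$ for $\Vert H\Vert<\delta$. For these pairs $AB^{\T}=-e^H$. By Lemma \ref{lm2}, $\cL(H)$ is singular exactly when $0\in\Sigma(H)$. Since Item 1 does not occur, we have:

(a) If $\Vert H\Vert<\delta$ and $0\notin\Sigma(H)$, then $\cS(H)$ is nonsingular.

Let $H$ be diagonalizable. The square of the operator $X_1\mapsto e^HX_1^{\T}$ is $X_1\mapsto e^HX_1(e^H)^{\T}$, which is invertible and diagonalizable. Hence the operator itself is diagonalizable. By (\ref{family}), $\cL_{zA,B_0}^{-1}$ has only simple poles in $z$ for $A=e^HA_0$. Replacing $H$ by $H+tI$ multiplies $A$ by $z=e^t$. By (a), $\cS(H+tI)^{-1}$ is meromorphic near $t=0$, and it can have a pole at $t=0$ only if $\cL(H)$ is singular. Since Item 2 does not occur, we have:

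(b) If $\Vert H\Vert<\delta$ and $H$ is diagonalizable, then $\cS(H+tI)^{-1}$ has at most a simple pole at $t=0$.

Statement (b) with $H=0$ and Item 2 of Lemma \ref{lm3} show that $\cS'(I/2)$ is invertible. Now fix any diagonalizable $H$. Choose $\omega>0$ such that the disc $|w|<\omega$ contains $\Sigma(H)$ and the spectrum of $\tau_{\cS}(H)$. Notice that
\[
\Sigma\bigl(\varepsilon(H-wI/2)\bigr)=\varepsilon\,(\Sigma(H)-w).
\]
By (a) and (b), for small $\varepsilon>0$ the function $w\mapsto\cS(\varepsilon(H-wI/2))^{-1}$ has at most simple poles in $|w|\leq\omega$, and they lie in $\Sigma(H)$. Therefore
\[
\oint_{|w|=\omega}\phi_H(w)\,\varepsilon\,\cS\bigl(\varepsilon(H-wI/2)\bigr)^{-1}\mathrm{d}w=0 .
\]
On the circle, $\cS'(H-wI/2)=\cS'(I/2)(\tau_{\cS}(H)-wI)$ is invertible. Letting $\varepsilon\rightarrow0$ and using Lemma \ref{lm3} again, we get
\[
\oint_{|w|=\omega}\phi_H(w)\,(\tau_{\cS}(H)-wI)^{-1}\mathrm{d}w=0,
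\]
that is, $\phi_H(\tau_{\cS}(H))=0$. Thus $\tau_{\cS}$ is admissible. Proposition \ref{pp2} gives $\max\{p,q\}\geq\nu$, a contradiction.
\end{proof}

\begin{example}
Equation (\ref{zldeq}) falls under Item 1. Take $B=B_0$ and $A=[\,M\ \ 0\,]$ with $M=\operatorname{diag}(-1,-1+\varepsilon,\ldots,-1+\varepsilon)$ and $0<\varepsilon<1$. Then (\ref{crit}) holds, while (\ref{zldeq}) is singular.
\end{example}

\begin{remark}
The coefficients are bounded near $(A_0,B_0)$. Hence Item 2 also holds for the condition numbers $(1+\Vert\cA\Vert\Vert\cB\Vert)\Vert\cS^{-1}\Vert$ and $(1+\Vert A\Vert\Vert B\Vert)\Vert\cL^{-1}\Vert$.
\end{remark}

\begin{remark}
Some regularity is necessary in Theorem \ref{th1}. The scalars $\cA=1-\sigma_{\min}(\cL_{A,B})$ and $\cB=1$ are Lipschitz functions and give $\Vert\cS^{-1}\Vert=\Vert\cL^{-1}\Vert$. Also, the theorem is not a bound on operation counts. Schur forms do not depend holomorphically on the data, so the algorithms in \cite{chiang1,dipr} are outside its scope.
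\end{remark}

Formulas involving $\overline{A}$, $A^{\mathrm{H}}$ or real representations are not holomorphic. They are covered by the next theorem, at the price of a stronger link between the two equations.

\begin{theorem}
\label{th2}Let $3\leq m\leq n$, and let $\cA,\cB$ be real differentiable at $(A_0,B_0)$. Suppose that near this point $\cS_{A,B}$ is equivalent, in the sense of Definition \ref{df1}, to a direct sum of one or more copies of $\cL_{A,B}$. Then $\max\{p,q\}\geq m(m-1)/2$.
\end{theorem}

\begin{proof}
Restrict $H$ to real matrices. By (\ref{family}), the kernel of $\cL(0)$ consists of the matrices $[\,K\ \ 0\,]$ with $K$ skew-symmetric. Its cokernel is identified with the skew-symmetric matrices by taking the skew-symmetric part of the leading block. The skew-symmetric part of $HK^{\T}$ is $-\frac12\widehat{H}(K)$. Hence $\tau_{\cL}(H)=\widehat{H}$.

By Item 1 of Lemma \ref{lm3}, $\tau_{\cS}$ is defined. Moreover, there is a real-linear bijection from a sum of copies of the real skew-symmetric matrices onto $\ker\cS_0$ which intertwines $\widehat{H}\oplus\cdots\oplus\widehat{H}$ with $\tau_{\cS}(H)$ for all real $H$.

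Replace $\cA(H)$ and $\cB(H)$ by their first-order Taylor polynomials, extended to complex affine functions of $H$. This leaves $\cS_0$ unchanged and extends $\tau_{\cS}$ complex-linearly. The complex-linear extension of the above bijection is surjective, and it intertwines $\widehat{H}\oplus\cdots\oplus\widehat{H}$ with $\tau_{\cS}(H)$ for all complex $H$. So every polynomial that annihilates $\widehat{H}$ annihilates $\tau_{\cS}(H)$. Thus $\tau_{\cS}$ is admissible, and Proposition \ref{pp2} applies.
\end{proof}

\subsection{An Auxiliary Equation of the Least Order}

To attain the bound we take a skew-symmetric matrix as the unknown. This device is classical for the Lyapunov equation \cite{bs}. We keep the notation $M=AB^{\T}$ and $N=AC^{\T}$, and consider
\begin{equation}
K=MKM^{\T}+\Gamma,\qquad K=-K^{\T},\qquad\Gamma=N(I-M)^{\T}-(I-M)N^{\T}. \label{skew}
\end{equation}
Let $W$ be the column of the entries of $K$ above the diagonal. Then (\ref{skew}) is an equation (\ref{stein}) with $p=\nu$ and $q=1$, where $\cA$ is the matrix of $2\times2$ minors of $M$ and $\cB=1$. It is singular at $(A_0,B_0)$, since there $\cA=I$.

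\begin{theorem}
\label{th3}Let $1\notin\lambda\{M\}$, and let $\cS_{A,B}$ be the operator of (\ref{skew}).
\begin{enumerate}
\item The formula $X=(I-M)^{-1}(N-MK)B+C$ is a bijection from the solutions of (\ref{skew}) onto those of (\ref{teq}).
\item $\cS_{A,B}$ is nonsingular if and only if $\cL_{A,B}$ is, and in that case
\[
\Vert\cS_{A,B}^{-1}\Vert\leq\Vert(I-M)^{-1}\Vert\left(1+\Vert A\Vert\Vert B\Vert\Vert\cL_{A,B}^{-1}\Vert\right).
\]
\end{enumerate}
Consequently, the number $m(m-1)/2$ in Theorem \ref{th1} cannot be increased.
\end{theorem}

\begin{proof}
\textit{Proof of Item 1.} Let $Z$ solve (\ref{zeq}) and put $K=Z-Z^{\T}$. Substituting $N=Z-MZ^{\T}$ into $\Gamma$ gives $\Gamma=K-MKM^{\T}$. Also $(I-M)Z=N-MK$, so $K$ determines $Z$. Conversely, let $K$ solve (\ref{skew}) and put $Z=(I-M)^{-1}(N-MK)$. Then
\begin{align*}
(I-M)(Z-Z^{\T})(I-M)^{\T}&=\Gamma-MK-KM^{\T}+2MKM^{\T}\\
&=(I-M)K(I-M)^{\T}.
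\end{align*}
Hence $Z-Z^{\T}=K$ and $Z-MZ^{\T}=(I-M)Z+MK=N$. Lemma \ref{lm2} completes the argument.

\textit{Proof of Item 2.} The first statement is Item 1 with $C=0$. Given any skew-symmetric $\Gamma$, put
\[
N=\tfrac12\Gamma(I-M^{\T})^{-1},\qquad X=\cL_{A,B}^{-1}(NB),\qquad Z=N+AX^{\T}.
\]
Then $X=ZB$, so $Z=MZ^{\T}+N$. Moreover, $\Gamma$ and $N$ are related as in (\ref{skew}). Therefore $K=Z-Z^{\T}$ satisfies $K-MKM^{\T}=\Gamma$, and taking Frobenius norms gives the bound.

Near $(A_0,B_0)$ the factor $\Vert(I-M)^{-1}\Vert$ is bounded, so neither item of Theorem \ref{th1} occurs there.
\end{proof}

\subsection{Closed-Form Solutions and Equations of Small Order}

The closed-form solution in \cite[Theorem 2]{zld} requires (\ref{zldeq}) to be nonsingular. We now modify that characteristic polynomial approach so that it covers every nonsingular equation (\ref{teq}). This will also show that Item 2 cannot be deleted from Theorem \ref{th1}.

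Let $\chi(x)=\det(xI-M)$ and $h(x)=\det(I-xM)=x^m\chi(1/x)$, and define
\begin{gather*}
g(x)=\frac{h(x)-(-1)^m\chi(x)}{1+x},\qquad v(x,y)=\frac{\chi(x)-\chi(y)}{x-y},\\
u(x,y)=\frac{1}{1+x}\left(\frac{h(x)-x^m\chi(y)}{1-xy}+(-1)^mv(x,y)\right).
\end{gather*}
Each numerator vanishes on the zero set of its denominator. So $g,u,v$ are polynomials whose coefficients are polynomial in $M$. For $\psi=\sum\psi_{ij}x^iy^j$ we write $\psi\langle Y\rangle=\sum\psi_{ij}M^iY(M^{\T})^j$.

\begin{theorem}
\label{th4}The operator $\cL_{A,B}$ is nonsingular if and only if $g(M)$ is. In that case the solution of (\ref{teq}) is $X=ZB+C$, where
\begin{equation}
g(M)Z=u\langle N+MN^{\T}\rangle-(-1)^mv\langle N\rangle . \label{closed}
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda_i\neq-1$ we have
\begin{equation}
g(\lambda_i)=\frac{h(\lambda_i)}{1+\lambda_i}=(1-\lambda_i)\prod_{j\neq i}(1-\lambda_i\lambda_j). \label{gval}
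\end{equation}
By continuity the two outer expressions agree in all cases. The first statement now follows from (\ref{crit}).

It remains to check (\ref{closed}) for arbitrary $M,Z$ and $N=Z-MZ^{\T}$. By (\ref{change}) and continuity, we may take $M$ diagonal with distinct eigenvalues different from $-1$. The $(i,j)$ entry of $N+MN^{\T}=Z-MZM^{\T}$ is $(1-\lambda_i\lambda_j)Z_{ij}$. For $i\neq j$ we have $v(\lambda_i,\lambda_j)=0$ and $u(\lambda_i,\lambda_j)(1-\lambda_i\lambda_j)=g(\lambda_i)$. For $i=j$ we have $N_{ii}=(1-\lambda_i)Z_{ii}$ and
\[
u(\lambda_i,\lambda_i)(1-\lambda_i^2)=g(\lambda_i)+(-1)^m(1-\lambda_i)v(\lambda_i,\lambda_i).
\]
In both cases the $(i,j)$ entry of the right side of (\ref{closed}) is $g(\lambda_i)Z_{ij}$.
\end{proof}

\begin{example}
\label{ex2}Equation (\ref{closed}) is a Stein equation of order $m$ with $\cA=I-g(M)$ and $\cB=I$. Item 1 of Theorem \ref{th1} never occurs for it. However, at $(zA_0,B_0)$ formula (\ref{gval}) gives $g(M)=(1+z)(1-z^2)^{m-1}I$. A simple pole of $\cL^{-1}$ has become a pole of order $m-1$.
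\end{example}

For block formulas of the usual kind, a loss of this size is unavoidable.

\begin{proposition}
\label{pp3}Let $m=n\geq4$ and $B=I$. Suppose that $\cA$ consists of $k\times k$ blocks and $\cB$ of $l\times l$ blocks. Let each block be a polynomial in $A$ and $A^{\T}$ whose scalar coefficients are holomorphic functions of the characteristic polynomial of $A$, for $A$ near $-I$. If $\cS_{-I,I}$ is singular and Item 1 of Theorem \ref{th1} does not occur for $A$ near $-I$, then $\cS_{-zI,I}^{-1}$ has a pole of order at least $(m-1)/(kl)$ at $z=1$.
\end{proposition}

\begin{proof}
For $A=-e^D$ with $D$ diagonal, all blocks are diagonal. Hence $\cS$ is a direct sum of matrices $\cS_{ij}(D)$ of order $kl$, acting on the $(i,j)$ entries of the blocks of $W$. They coincide at $D=0$, so $\psi(D)=\det\cS_{11}(D)$ vanishes there.

The holomorphic function $\psi$ is symmetric in $d_2,\ldots,d_m$. Near the origin it vanishes only on the hyperplanes $d_i+d_j=0$, $i<j$. Its zero set has pure codimension one, so it locally contains one of them. By symmetry it contains either the $m-1$ hyperplanes involving $d_1$, or the other $(m-1)(m-2)/2\geq m-1$ hyperplanes. Thus $\psi(tI)=O(t^{m-1})$. The smallest singular value of $\cS_{11}(tI)$ is at most $|\psi(tI)|^{1/(kl)}$, which gives the claim.
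\end{proof}

For $k=l=1$, Example \ref{ex2} attains this bound.

\section{\label{sec5}Equations $X=A\overline{X}B+C$ and $X=AX^{\mathrm{H}}B+C$}

For these two equations, the reduction of \cite{zld} already has the properties that Theorems \ref{th1} and \ref{th2} exclude for the transpose. Put $\Upsilon(X)=Af(X)B$. The operator of the original equation is $\cL=I-\Upsilon$, and that of the auxiliary Stein equation is $\cS=I-\Upsilon^2$.

\begin{proposition}
\label{pp4}Let $f(X)=\overline{X}$ or $f(X)=X^{\mathrm{H}}$. Then $\cS$ is equivalent to $\cL\oplus\cL$, and $\Vert\cS^{-1}\Vert\leq\Vert\cL^{-1}\Vert$ whenever $\cL$ is nonsingular.
\end{proposition}

\begin{proof}
Since $\Upsilon$ is conjugate-linear, $(I-\Upsilon)(\mathrm{i}X)=\mathrm{i}(I+\Upsilon)X$. So $I+\Upsilon$ is isometrically similar to $\cL$. The bound follows from
\[
\cS^{-1}=\tfrac12\left((I-\Upsilon)^{-1}+(I+\Upsilon)^{-1}\right).
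\]
The matrices $\operatorname{diag}(1-t,1+t)$ and $\operatorname{diag}(1-t^2,1)$ have the same Smith form over $\mathbf{R}[t]$. Substituting $t=\Upsilon$ in the unimodular transformations gives the equivalence.
\end{proof}

\section{\label{sec6}More General Reductions}

One may try to avoid the lower bound by solving several small equations in succession. Consider a scheme
\begin{equation}
W_j=\cA_jW_j\cB_j+\mathcal{C}_j,\qquad j=1,\ldots,\ell. \label{scheme}
\end{equation}
The entries of $\cA_j,\cB_j,\mathcal{C}_j$ are polynomials in the entries of $A,B,C,W_1,\ldots,W_{j-1}$. The output is polynomial in the data and all the $W_j$. Divisions and matrix inversions are special cases of such steps.

\begin{corollary}
Let $3\leq m\leq n$. Suppose that the output solves (\ref{teq}) whenever all equations (\ref{scheme}) are nonsingular, and that all of them have order less than $m(m-1)/2$. Fix any $C$ whose leading $m\times m$ block is not symmetric. Then the conclusion of Theorem \ref{th1} holds for the operator of one of the steps, however large $\ell$ is.
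\end{corollary}

\begin{proof}
Equation (\ref{teq}) is unsolvable at $(A_0,B_0,C)$, so some step is singular there. Let $j$ be the first such step. Then $W_1,\ldots,W_{j-1}$ are holomorphic in $(A,B)$ near $(A_0,B_0)$, and so are $\cA_j$ and $\cB_j$. Theorem \ref{th1} applies to step $j$.
\end{proof}

\begin{remark}
Theorems \ref{th1} and \ref{th2} remain true for auxiliary equations $\mathcal{D}W\mathcal{F}-\cA W\cB=\mathcal{C}$ with square coefficients of the same regularity, provided the pencils $\mathcal{D}-c\cA$ and $\cB-c\mathcal{F}$ are regular at $(A_0,B_0)$. One only replaces the right side of (\ref{moeb}) by $(\mathcal{D}-c\cA)W\mathcal{F}-\cA W(\cB-c\mathcal{F})$. This includes Sylvester and Lyapunov equations.

The proofs use only pairs with $B=B_0$. They therefore also apply to the square equation $AX+X^{\T}B=C$ near $(I,I)$, which for $B=I$ and $Y=X^{\T}$ reads $Y=-AY^{\T}+C$.
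\end{remark}

\section{\label{sec7}Conclusion}

For $X=AX^{\T}B+C$ with $3\leq m\leq n$, we have considered auxiliary Stein equations that are holomorphic near $(A_0,B_0)$ and singular at that point. The least order at which such an equation can avoid both spurious singularities and a squared condition number near that point is exactly $m(m-1)/2$. Within this class, the gap in the reduction of Zhou, Lam and Duan can therefore be closed without loss of conditioning only by an equation of quadratic order. Unique solvability alone can be preserved at order $m$.

Two questions remain open. One is whether Theorem \ref{th1} holds for real analytic coefficients. The other is whether the pole order must grow with $m$ for every holomorphic reduction of order $O(m)$ without spurious singularities, as Proposition \ref{pp3} shows for block formulas.

\end{document}
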